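\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{A Multirate Stratified Statistic and the Gradient Complexity of Convex Learning on Every Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nearby training examples have similar gradients, but it has not been known how many gradient evaluations this saves on a given data set. We determine the answer, up to logarithmic factors, for smooth convex losses on every weighted data set in every metric space. It is the value of an explicit clustering problem. An algorithm built on an unbiased statistic with one memory cell per stratum attains this value, and a lower bound on the same data set shows that no randomized algorithm does substantially better. For data in Euclidean space the result extends to every order of smoothness in the data.
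\end{abstract}
\end{frontmatter}

\section{Introduction}

Most of the cost of training a model is spent on evaluating gradients. Large training sets are redundant: their examples fall into classes, repeat one another, or lie near sets of low dimension. A gradient computed at one example therefore says a good deal about the gradients at many others.

The standard theory does not see this redundancy. Consider a $\mu$-strongly convex average of $n$ smooth losses, with condition number $\kappa$ and target accuracy $\eps$. Up to logarithms, one can pay $n+\sqrt{n\kappa}$ evaluations, which is optimal for unrelated losses \cite{Katyusha,WS}. One can also pay $\sqrt\kappa+\sigma^2/(\mu\eps)$, where $\sigma^2$ bounds the variance of a sampled gradient \cite{GL}. Neither bound depends on how the examples are arranged.

Two families of methods use the arrangement. The first groups the examples into strata or neighborhoods, and then samples or stores gradients by group \cite{ZZ,Hofmann,AYS,SSAG,Chen}. The second assumes that the gradient is a smooth function of the data and interpolates it from a grid \cite{JMS,TNU,LLM}.

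Both families give upper bounds for particular algorithms and, to our knowledge, leave the basic question open. How many gradient evaluations does a \emph{given} data set require? Without an answer one cannot say how fine the strata should be, how often each should be visited, or whether a method that forms no strata could be much faster.

This paper answers the question. Suppose that the gradient of the loss is $1$-Lipschitz in the example, for some metric on the data. For a partition of the data into strata of masses $w_1,\dots,w_m$, let $Q$ be the mean distance from an example to the center of its stratum. We prove that the number of evaluations that is necessary and sufficient is
\begin{equation}\label{eq:intro}
\min_{\text{partitions}}\Big\{\,m+\sqrt\kappa\sum_{j=1}^m\sqrt{w_j}+\frac{Q^2}{\mu\eps}\Big\}.
\end{equation}
The upper bound (Theorem \ref{thm:upper}) loses at most one logarithm of the accuracy. The lower bound (Theorem \ref{thm:lower}) holds for each data set separately and for all randomized algorithms. It loses a constant factor in bounded doubling dimension and $O(\log^2n)$ in general. A greedy rule finds a partition within a constant factor of the minimum. We prove corresponding results without strong convexity and for higher orders of smoothness in the data.

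We then evaluate the formula on three kinds of data sets. For long-tailed data and data of low intrinsic dimension it gives sharp polynomial rates. On expanders it shows that the factor $\log^2 n$ cannot be removed from the comparison with \eqref{eq:intro}.

\section{The statistic $\hat G$}

A data set is a metric space $(Z,\rho)$ with $n\ge2$ points and weights $P(z)>0$ that sum to $1$. We write $B(z,r)$ for the closed ball in $Z$. The objective is
\[
F(x)=\sum_{z\in Z}P(z)f(x,z),\qquad x\in\R^p .
\]
Each $f(\cdot,z)$ is convex with $L$-Lipschitz gradient, and $\nabla$ always refers to $x$. The dependence on the data follows one of two models.

\begin{itemize}
\item[(M)] \emph{Metric model.} The metric is arbitrary, and $\|\nabla f(x,z)-\nabla f(x,z')\|\le\rho(z,z')$ for all $x,z,z'$. Here we put $\alpha=1$.
\item[(H)] \emph{H\"older model of order $\alpha>0$.} We have $Z\subset\R^d$ with the Euclidean metric, and $f(\cdot,z)$ is defined for all $z\in\R^d$. With $q=\lceil\alpha\rceil-1$, the map $z\mapsto\nabla f(x,z)$ is $C^q$. Each of its partial derivatives $\partial$ of order $q$ satisfies
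$\|\partial\nabla f(x,z)-\partial\nabla f(x,z')\|\le\|z-z'\|^{\alpha-q}$.
\end{itemize}
Other Lipschitz or H\"older constants are absorbed by rescaling the data. The constants $c,C,K,K'$, and those hidden in $O(\cdot)$, are absolute in (M) and depend only on $d,\alpha$ in (H).

An algorithm knows the data set and the parameters of the problem. A query $(x,z)$ returns $f(x,z)$ and $\nabla f(x,z)$, and in (H) any $z\in\R^d$ may be queried. Only queries are counted. The complexity of a class of losses is the least $N$ such that some randomized algorithm with at most $N$ queries achieves $\E F(\hat x)-F(x^*)\le\eps$ on the whole class, in every dimension $p$. Here $x^*$ minimizes $F$. For a fixed data set we study two complexities:
\begin{itemize}
\item $N_{\rm sc}$, for $\mu$-strongly convex $F$ with $F(0)-F(x^*)\le\Delta$. We assume $L\ge2\mu$ and $\Delta\ge32\eps$.
\item $N_{\rm cvx}$, for $F$ with a minimizer of norm at most $R$. We assume $LR^2\ge128\eps$.
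\end{itemize}

A \emph{stratification} $\Pi$ is a partition of $Z$ into strata $Z_1,\dots,Z_m$ with centers $c_j\in Z_j$. Put $w_j=P(Z_j)$ and $\kappa=L/\mu$, and define
\[
Q_j=\sum_{z\in Z_j}P(z)\rho(z,c_j)^\alpha,\qquad Q=\sum_jQ_j,\qquad S=\sum_j\big(1+\sqrt{\kappa w_j}\big).
\]
The general form of \eqref{eq:intro} is
\begin{equation}\label{eq:C}
\cC(\mu,\eps)=\min_\Pi\Big\{S+\frac{Q^2}{\mu\eps}\Big\}.
\end{equation}

Fix $\Pi$ and let $F_j=\sum_{z\in Z_j}P(z)f(\cdot,z)$. Then $F=\sum_jF_j$, and $F_j$ is convex with $L_j$-Lipschitz gradient, where $L_j=Lw_j$. Let $g_j(x)$ be a random estimate of $\nabla F_j(x)$, drawn with fresh randomness at each call. It is constructed in Lemma \ref{lem:oracle}.

The statistic is specified by powers of two $n_1,\dots,n_m\ge1$ and $M\ge\sum_jn_j$. Stratum $j$ has a refresh period and a sampling probability,
\[
b_j=\frac M{n_j},\qquad \pi_j=\frac{n_j}{\sum_in_i}\ge\frac1{b_j}.
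\]
Starting from two points $\bar x_0$ and $x_0$, we iterate
\begin{equation}\label{eq:step}
x_{k+1}=x_k-h\hat G^k,\qquad \bar x_k=\frac{M\bar x_0+x_1+\dots+x_k}{M+k}.
\end{equation}
At the start of each iteration $s$ that is a multiple of $b_j$, including $s=0$, the memory of stratum $j$ is refreshed:
\begin{equation}\label{eq:refresh}
u_j\leftarrow\bar x_s,\qquad \tau_j\leftarrow\frac{b_j}{M+s+b_j},\qquad G_j\leftarrow g_j(u_j).
\end{equation}
In iteration $k$ we set $y_j^k=(1-\tau_j)u_j+\tau_jx_k$, draw one index $J$ from $\pi$, and form
\begin{equation}\label{eq:stat}
\hat G^k=\sum_{j=1}^mG_j+\frac{g_J(y_J^k)-G_J}{\pi_J}.
\end{equation}
Each stratum thus has its own period and its own momentum $\tau_j$. All the anchors $u_j$ are past values of the single sequence $\bar x_k$, which will let us control the objective at one point.

\subsection{Unbiasedness of $\hat G^k$}

We first construct the estimates within a stratum.

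\begin{lemma}\label{lem:oracle}
With $O(1)$ queries one can compute $g_j(x)$ such that $\E g_j(x)=\nabla F_j(x)$ and $\E\|g_j(x)-\nabla F_j(x)\|^2\le\sigma_j^2$, where $\sigma_j=KQ_j$.
\end{lemma}

\begin{proof}
If $Z_j=\{c_j\}$, one query gives $\nabla F_j(x)$. Otherwise we compute a function $\varphi$ with
\begin{equation}\label{eq:surrogate}
\|\nabla f(x,z)-\varphi(z)\|\le K\rho(z,c_j)^\alpha\qquad(z\in Z_j).
\end{equation}
In (M) take $\varphi\equiv\nabla f(x,c_j)$.

In (H) let $\delta>0$ be at most the distance from $c_j$ to the rest of $Z_j$. Let $\varphi$ be the polynomial of total degree at most $q$ that interpolates $\nabla f(x,\cdot)$ at the points $c_j+\delta\iota$, where $\iota\in\mathbb Z_{\ge0}^d$ and $|\iota|_1\le q$. The remainder $e$ of the Taylor expansion of order $q$ at $c_j$ satisfies $\|e(z)\|\le C\|z-c_j\|^\alpha$. Interpolation reproduces the Taylor polynomial, so
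\[
\nabla f(x,z)-\varphi(z)=e(z)-\sum_\iota e(c_j+\delta\iota)\,\ell_\iota\big((z-c_j)/\delta\big),
\]
where the $\ell_\iota$ are the Lagrange polynomials of the nodes $\iota$. For $r=\|z-c_j\|\ge\delta$ the norm is at most $Cr^\alpha+C\delta^\alpha(r/\delta)^q\le2Cr^\alpha$. At $z=c_j$ it is zero. This proves \eqref{eq:surrogate}.

Now draw $\xi\in Z_j$ with probability $P(\xi)\rho(\xi,c_j)^\alpha/Q_j$ and return
\[
g_j(x)=\sum_{z\in Z_j}P(z)\varphi(z)+\frac{Q_j}{\rho(\xi,c_j)^\alpha}\big(\nabla f(x,\xi)-\varphi(\xi)\big).
\]
This is unbiased, and its random term has norm at most $KQ_j$.
\end{proof}

Let $\E_k$ denote expectation conditional on everything up to and including the refreshes of iteration $k$.

\begin{theorem}\label{thm:unbiased}
Let $\bar G^k=\sum_j\nabla F_j(y_j^k)$. Then $\E_k\hat G^k=\bar G^k$, whatever the errors in the memory cells.
\end{theorem}

\begin{proof}
By \eqref{eq:stat} and Lemma \ref{lem:oracle}, $\E_k\hat G^k=\sum_jG_j+\sum_j(\nabla F_j(y_j^k)-G_j)$.
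\end{proof}

\subsection{Variance of $\hat G^k$}

The variance has two sources: the age of the memory and the noise within the strata.

\begin{lemma}\label{lem:var}
Let $U_j^k=\nabla F_j(y_j^k)-\nabla F_j(u_j)$. Then
\[
\E\|\hat G^k-\bar G^k\|^2\le\sum_jb_j\big(2\E\|U_j^k\|^2+3\sigma_j^2\big).
\]
\end{lemma}

\begin{proof}
Bounding the variance of the last term of \eqref{eq:stat} by its second moment gives
\begin{align*}
\E_k\|\hat G^k-\bar G^k\|^2&\le\sum_j\frac1{\pi_j}\big(\sigma_j^2+\|\nabla F_j(y_j^k)-G_j\|^2\big)\\
&\le\sum_jb_j\big(\sigma_j^2+2\|U_j^k\|^2+2\|\nabla F_j(u_j)-G_j\|^2\big).
\end{align*}
The refresh times are deterministic, so $\E\|\nabla F_j(u_j)-G_j\|^2\le\sigma_j^2$.
\end{proof}

\subsection{Effect of the allocation on the error}

The next theorem shows that the first source costs nothing once every stratum is refreshed often enough. In it $\mu$ is any positive number, and strong convexity is not assumed. Put
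\[
\Phi_\mu(\bar x,x)=F(\bar x)-F(x^*)+\frac\mu2\|x-x^*\|^2 .
\]

\begin{theorem}\label{thm:round}
If $h=1/(\mu M)$ and $n_j\ge2\sqrt{L_j/\mu}$ for all $j$, then
\[
\E\,\Phi_{\mu/8}(\bar x_{7M},x_{7M})\le\frac18\Phi_\mu(\bar x_0,x_0)+\frac3\mu\sum_j\frac{\sigma_j^2}{n_j}.
\]
\end{theorem}

\begin{proof}
Fix $k$ and $j$. Write $\tau,u,y$ for $\tau_j,u_j,y_j^k$, and put $y^+=(1-\tau)u+\tau x_{k+1}$. Smoothness and convexity give
\begin{align*}
F_j(y^+)&\le F_j(y)+\tau\langle\nabla F_j(y),x_{k+1}-x_k\rangle+\tfrac12L_j\tau^2\|x_{k+1}-x_k\|^2,\\
F_j(y)&\le F_j(u)+\langle\nabla F_j(y),y-u\rangle-\|U_j^k\|^2/(2L_j),\\
F_j(y)&\le F_j(x^*)+\langle\nabla F_j(y),y-x^*\rangle .
\end{align*}
Add these with weights $1$, $1-\tau$, $\tau$ and divide by $\tau$. For
\[
A_j^k=\frac1\tau F_j(y^+)-\frac{1-\tau}\tau F_j(u)-F_j(x^*)
\]
we obtain
\begin{equation}\label{eq:one}
A_j^k\le\langle\nabla F_j(y),x_{k+1}-x^*\rangle+\frac{L_j\tau}2\|x_{k+1}-x_k\|^2-\frac{1-\tau}{2L_j\tau}\|U_j^k\|^2 .
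\end{equation}
The hypotheses say that $4hL_jb_j^2\le M$. Hence
\begin{equation}\label{eq:coef}
\sum_jL_j\tau_j\le\sum_j\frac{L_jb_j}M\le\sum_j\frac1{4hb_j}\le\frac1{4h},\qquad
\frac{1-\tau_j}{2L_j\tau_j}\ge\frac M{2L_jb_j}\ge2hb_j .
\end{equation}
By \eqref{eq:step} and Young's inequality,
\begin{align}
\langle\bar G^k,x_{k+1}-x^*\rangle\le{}&\frac{\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2}{2h}-\frac{\|x_{k+1}-x_k\|^2}{4h}\notag\\
&+h\|\hat G^k-\bar G^k\|^2+\langle\bar G^k-\hat G^k,x_k-x^*\rangle .\label{eq:three}
\end{align}
The last term has mean zero by Theorem \ref{thm:unbiased}. Sum \eqref{eq:one} over $j$ and use \eqref{eq:coef}, \eqref{eq:three} and Lemma \ref{lem:var}. The terms $\|U_j^k\|^2$ and $\|x_{k+1}-x_k\|^2$ have nonpositive total coefficients. Since $hb_j=1/(\mu n_j)$,
\begin{equation}\label{eq:perstep}
\E\sum_jA_j^k\le\frac{\mu M}2\,\E\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\big)+\frac3\mu\sum_j\frac{\sigma_j^2}{n_j}.
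\end{equation}

Consider one period $s\le k<s+b_j$ of stratum $j$. By \eqref{eq:step} and \eqref{eq:refresh}, the average of the points $y^+$ over this period is exactly $\bar x_{s+b_j}$. Jensen's inequality gives
\[
\sum_{k=s}^{s+b_j-1}A_j^k\ge(M+s+b_j)F_j(\bar x_{s+b_j})-(M+s)F_j(\bar x_s)-b_jF_j(x^*).
\]
Every $b_j$ divides $7M$, so these sums telescope to the same endpoint for all strata:
\[
\sum_{k<7M}\sum_jA_j^k\ge8MF(\bar x_{7M})-MF(\bar x_0)-7MF(x^*).
\]
Combine this with the sum of \eqref{eq:perstep} over $k<7M$ and divide by $8M$.
\end{proof}

The remaining sum $\sum_j\sigma_j^2/n_j$ is the variance of a classical stratified sample with $n_j$ draws from stratum $j$. Neyman's allocation $n_j\propto\sigma_j$ minimizes it \cite{Neyman}.

\begin{corollary}\label{cor:round}
Let $\nu>0$ and $\sigma=\sum_j\sigma_j$. Let $n_j$ be the least power of two with
\begin{equation}\label{eq:alloc}
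n_j\ge\max\Big\{1,\ 2\sqrt{L_j/\mu},\ \frac{3\sigma_j\sigma}{\mu\nu}\Big\}.
\end{equation}
Let $M$ be the least power of two with $M\ge\sum_jn_j$, and let $h=1/(\mu M)$. Then
\[
\E\,\Phi_{\mu/8}(\bar x_{7M},x_{7M})\le\tfrac18\Phi_\mu(\bar x_0,x_0)+\nu,
\]
and the $7M$ iterations use $O(S+\sigma^2/(\mu\nu))$ queries.
\end{corollary}

\begin{proof}
The inequality follows from Theorem \ref{thm:round} and \eqref{eq:alloc}. There are $7M$ calls in \eqref{eq:stat} and $\sum_j7M/b_j\le7M$ calls in \eqref{eq:refresh}. Finally, $M\le4(2S+3\sigma^2/(\mu\nu))$.
\end{proof}

\section{The MRSG algorithm based on $\hat G$}

The multirate stratified gradient method (MRSG) is a sequence of rounds. Algorithm \ref{alg} describes one round, and the proof of Theorem \ref{thm:upper} gives the schedule of parameters.

\begin{algorithm}
\caption{One round of MRSG}\label{alg}
\begin{algorithmic}[1]
\STATE Parameters: stratification $\Pi$, curvature $\mu$, noise target $\nu$
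\STATE Inputs: points $\bar x_0,x_0$
\STATE choose $n_j,M,h$ as in Corollary \ref{cor:round}; set $b_j=M/n_j$ and $\pi_j=n_j/\sum_in_i$
\FOR{$k=0,1,\dots,7M-1$}
\STATE apply \eqref{eq:refresh} with $s=k$ to every $j$ such that $b_j$ divides $k$
\STATE draw $J$ from $\pi$ and compute $\hat G^k$ by \eqref{eq:stat}
\STATE compute $x_{k+1}$ and $\bar x_{k+1}$ by \eqref{eq:step}
\ENDFOR
\STATE return $(\bar x_{7M},x_{7M})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
In either model, on every data set, with $I=\lceil\log_2(\Delta/\eps)\rceil$,
\begin{align*}
N_{\rm sc}&\le C\sum_{i=0}^{I-1}\cC(\mu,2^i\eps)\le CI\,\cC(\mu,\eps),\\
N_{\rm cvx}&\le C\min_\Pi\Big\{m\log\frac{LR^2}\eps+\sqrt{\frac{LR^2}\eps}\sum_j\sqrt{w_j}+\frac{Q^2R^2}{\eps^2}\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
In the strongly convex case, run rounds $i=I-1,\dots,0$. Round $i$ uses $\nu=2^{i-1}\eps$ and a stratification that attains $\cC(\mu,2^i\eps)$. Both of its inputs equal the previous output $\bar x_{7M}$, or $0$ in the first round. Strong convexity gives $\Phi_\mu(x,x)\le2(F(x)-F(x^*))$. By Corollary \ref{cor:round}, round $i$ therefore turns an expected error of at most $2^{i+1}\eps$ into one of at most $2^i\eps$. Since $\sigma=KQ$, it costs $O(\cC(\mu,2^i\eps))$ queries.

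In the convex case, fix $\Pi$ and let $I'=\lceil\log_8(2LR^2/\eps)\rceil$. Start from $(0,0)$ and pass both outputs of each round to the next. Round $i=0,\dots,I'-1$ uses
\[
\mu_i=8^{-i}L,\qquad \nu_i=2^{i-I'}8^{-i-1}LR^2 .
\]
Let $a_i$ be the expectation of $\Phi_{8^{-i}L}$ after $i$ rounds. Then $a_0\le LR^2$, and Corollary \ref{cor:round} gives $8^{i+1}a_{i+1}\le8^ia_i+2^{i-I'}LR^2$. Hence $a_{I'}\le2\cdot8^{-I'}LR^2\le\eps$. The number of queries is of order at most
\[
\sum_{i<I'}\Big(m+8^{i/2}\sum_j\sqrt{w_j}+\frac{2^{I'}32^iQ^2}{L^2R^2}\Big).
\]
Sum the geometric series and use $8^{I'}\le16LR^2/\eps$.
\end{proof}

If a closed convex set $X$ containing $0$ and $x^*$ is known, one may project $x_{k+1}$ onto $X$. Inequality \eqref{eq:three} still holds and all queries have $x\in X$. Conditions (M) and (H) are then needed only for $x\in X$, which covers least squares and logistic regression on bounded data.

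It remains to find a good stratification. Put $\psi(w)=1/w+\sqrt{\kappa/w}$. This function is decreasing, and $w\psi(w)=1+\sqrt{\kappa w}$. For $t>0$ define
\begin{equation}\label{eq:radius}
\begin{aligned}
r_t(z)&=\min\big\{r>0:\ r^\alpha\ge t\,\psi\big(P(B(z,r))\big)\big\},\\
\cN(t)&=\frac1t\sum_zP(z)\,r_t(z)^\alpha .
\end{aligned}
\end{equation}
The minimum exists because $P(B(z,r))$ is nondecreasing and right-continuous in $r$. The inclusion $B(z,r)\subset B(z',r+\rho(z,z'))$ gives
\begin{equation}\label{eq:lip}
|r_t(z)-r_t(z')|\le\rho(z,z').
\end{equation}
For $t\le t'$ we have $r_t\le r_{t'}\le(t'/t)^{1/\alpha}r_t$. We also have $t\psi(1)\le r_t(z)^\alpha\le t\psi(P(z))$, so $1\le\cN(t)\le n+\sqrt{n\kappa}$. Thus $t^2\cN(t)$ increases continuously from $0$ to $\infty$.

The \emph{greedy stratification} at level $t$ scans the points in nondecreasing order of $r_t$. It makes $z$ a center if no earlier center lies in $B(z,2r_t(z))$. It then assigns each point to a nearest center.

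\begin{lemma}\label{lem:greedy}
If $t^2\cN(t)=\mu\eps$, the greedy stratification at level $t$ satisfies
\[
\cC(\mu,\eps)\le S+\frac{Q^2}{\mu\eps}\le(3^\alpha+4^\alpha)\,\cN(t)\le C\,\cC(\mu,\eps).
\]
\end{lemma}

\begin{proof}
Write $r=r_t$. Every $z\in Z_j$ has $\rho(z,c_j)\le2r(z)$. Hence $Q\le2^\alpha t\cN(t)$, and $r(c_j)\le3r(z)$ by \eqref{eq:lip}. Every other center is at distance more than $2r(c_j)$ from $c_j$, so $B(c_j,r(c_j))\subset Z_j$. Therefore
\[
1+\sqrt{\kappa w_j}=w_j\psi(w_j)\le\frac{w_jr(c_j)^\alpha}t\le\frac{3^\alpha}t\sum_{z\in Z_j}P(z)r(z)^\alpha .
\]
Thus $S\le3^\alpha\cN(t)$, and the middle inequality follows.

For the last inequality take any stratification, and put $\bar r_j=(2Q_j/w_j)^{1/\alpha}$. Markov's inequality gives $P(B(c_j,\bar r_j))\ge w_j/2$. For $z\in Z_j$ it follows that
\begin{align*}
r(z)^\alpha&\le\max\big\{(\rho(z,c_j)+\bar r_j)^\alpha,\ t\psi(w_j/2)\big\}\\
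&\le2^\alpha\big(\rho(z,c_j)^\alpha+\bar r_j^\alpha\big)+2t\psi(w_j).
\end{align*}
Summing gives $\cN(t)\le3\cdot2^\alpha Q/t+2S$. So either $\cN(t)\le4S$ or $t\cN(t)\le6\cdot2^\alpha Q$. In the second case, squaring gives $\cN(t)\le36\cdot4^\alpha Q^2/(\mu\eps)$.
\end{proof}

Changing $\eps$ by a factor $2$ changes $\cC$ by at most a factor $2$, so it is enough to locate $t$ approximately by bisection. This takes polynomial time and no queries.

\section{Optimality results}

We now show that the radii \eqref{eq:radius} also locate hard losses on the given data set.

For $\beta\ge2$, call $Z$ \emph{$\beta$-padded} if for every $D>0$ it has a random partition into parts of diameter less than $D$ such that, for each $z$, the ball $B(z,D/\beta)$ lies in a single part with probability at least $1/2$. We use two known facts. Every $n$-point metric space is $O(\log n)$-padded \cite{Bartal}. Every finite metric space of doubling dimension $k\ge1$ is $O(k)$-padded \cite{GKL}. In particular, in (H) one can take $\beta$ to depend only on $d$.

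\subsection{Separated cores of the data set}

\begin{lemma}\label{lem:cores}
Let $Z$ be $\beta$-padded and $t>0$. There are nonempty sets $E_i\subset Z$, called cores, and scales $D_i>0$ such that, with $e_i=P(E_i)D_i^\alpha/t$:
\begin{itemize}
\item[(1)] $\rho(E_i,E_{i'})>\max\{D_i,D_{i'}\}/\beta$ for $i\ne i'$;
\item[(2)] $e_i\le1+\sqrt{\kappa P(E_i)}$;
\item[(3)] $\sum_ie_i\ge2^{-\alpha-2}\cN(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y_k=\{z:2^k\le r_t(z)<2^{k+1}\}$ for $k\in\mathbb Z$. Keep either the even or the odd $k$, so that the retained levels carry at least half of the sum defining $\cN(t)$.

For each retained $k$, take the random partition with $D=2^k$. Call $z$ padded if $B(z,D/\beta)$ lies in one part. Fix an outcome in which the padded points of $Y_k$ have mass at least $P(Y_k)/2$. The cores of scale $2^k$ are the nonempty intersections of the parts with these padded points. Since $2^k>r_t/2$ on $Y_k$, property (3) holds.

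For two cores of equal scale, (1) follows from padding. For scales $2^k$ and $2^{k'}$ with $k'\le k-2$, inequality \eqref{eq:lip} shows that the distance exceeds $2^k-2^{k-1}\ge2^k/\beta$.

For (2), take $z\in E_i$ and $\operatorname{diam}E_i<r<D_i$. Then $r<r_t(z)$ and $E_i\subset B(z,r)$, so $r^\alpha<t\psi(P(E_i))$. Let $r\uparrow D_i$ and multiply by $P(E_i)/t$.
\end{proof}

\subsection{A hard function for one block}

The next construction is standard \cite{NY,GN,DG}. We include the proof because we need its Lipschitz constant, smoothness and initial error at the same time.

\begin{lemma}\label{lem:block}
For each integer $T\ge1$ there is a random convex $1$-Lipschitz function $\chi$ on a Euclidean space, with $48T^2$-Lipschitz gradient and linear if $T=1$, such that $\Psi=\chi+\frac12\|\cdot\|^2$ has the following properties.
\begin{itemize}
\item[(1)] Always, $\Psi(0)-\min\Psi\le1/(4T)$.
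\item[(2)] If an algorithm makes at most $T-1$ queries to $(\chi,\nabla\chi)$, its output $\hat y$ satisfies $\Psi(\hat y)-\min\Psi\ge1/(16T)$ with probability at least $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $T=1$ take $\chi(y)=\pm y/2$ on $\R$ with a uniform sign. Then $\min\Psi=-1/8$, and $\Psi(\hat y)\ge0$ with probability at least $1/2$.

For $T\ge2$ put $\delta=1/(48T^2)$, and let $v_1,\dots,v_T$ be a uniformly random orthonormal frame in $\R^{p'}$. Define
\begin{align*}
\omega_k(y)&=\max\Big\{\|y\|-2,\ \max_{1\le i\le k}\big(\tfrac12\langle v_i,y\rangle-2i\delta\big)\Big\},\\
\chi_k(y)&=\min_{y'}\Big\{\omega_k(y')+\frac{\|y-y'\|^2}{2\delta}\Big\},
\end{align*}
and let $\chi=\chi_T$. As the Moreau envelope of a convex $1$-Lipschitz function, $\chi_k$ is convex and $1$-Lipschitz, has $1/\delta$-Lipschitz gradient, and satisfies $\omega_k-\delta/2\le\chi_k\le\omega_k$. Its value and gradient at $y$ depend only on $\omega_k$ within distance $\delta$ of $y$.

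Evaluating at $y=-\frac1{2T}\sum_iv_i$ gives $\min\Psi\le-1/(8T)$. Replacing the maximum by the average of the linear pieces gives
\[
\Psi(y)\ge\frac1{2T}\Big\langle\sum_iv_i,y\Big\rangle-3T\delta+\frac12\|y\|^2\ge-\frac3{16T}.
\]
Since $\Psi(0)\le0$, property (1) follows.

For (2), we may fix the randomness of the algorithm and assume that it makes exactly $T-1$ queries. Consider a modified run in which the $k$th query $y_k$ is answered using $\chi_k$, and call its output $y_T$. Then $y_k$ depends only on $v_1,\dots,v_{k-1}$. Given these vectors, each $v_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, with probability at least $1-25T^2/(\delta^2(p'-T))$,
\begin{equation}\label{eq:good}
\|y_k\|>5\quad\text{or}\quad|\langle v_i,y_k\rangle|\le\delta,\qquad\text{for all }1\le k\le i\le T.
\end{equation}
Choose $p'$ so that this probability is at least $1/2$.

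Under \eqref{eq:good}, $\omega_T=\omega_k$ within distance $\delta$ of $y_k$. Indeed, if $\|y_k\|>5$, the piece $\|y\|-2$ dominates every linear piece there. Otherwise the $k$th linear piece is at least $-(2k+1)\delta$, and all later ones are at most this value. By induction, the true run coincides with the modified run. Finally, \eqref{eq:good} with $k=T$ gives $\Psi(y_T)\ge-3T\delta=-1/(16T)$.
\end{proof}

\subsection{The lower bound on every data set}

\begin{theorem}\label{thm:lower}
In either model, on every $\beta$-padded data set,
\[
N_{\rm sc}\ge c\,\beta^{-2\alpha}\,\cC(\mu,\eps),\qquad
N_{\rm cvx}\ge c\,\beta^{-2\alpha}\,\cC(\eps/R^2,\eps).
\]
\end{theorem}

\begin{proof}
We construct losses that are all $\mu$-strongly convex and satisfy $F(0)-F(x^*)\le32\eps$. They then satisfy $\|x^*\|^2\le64\eps/\mu$. The convex bound follows by taking $\mu=64\eps/R^2$, because $\cC(64\eps/R^2,\eps)\ge\cC(\eps/R^2,\eps)/64$.

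\emph{Step 1: bumps and the choice of $t$.}
For any nonempty $E\subset Z$ and $D>0$ there is a function $\phi$ with values in $[0,1]$ that equals $1$ on $E$ and vanishes at distance $D/(2\beta)$ or more from $E$. Its Lipschitz or H\"older constant, in the sense of the model, is at most $K'(\beta/D)^\alpha$ with $K'\ge1$.

In (M) take $\phi(z)=\max\{0,1-2\beta\rho(z,E)/D\}$. In (H) convolve the indicator of the $D/(4\beta)$-neighborhood of $E$ with a standard mollifier of radius $D/(4\beta)$. Its derivatives of order $k\le q+1$ are bounded by $C(\beta/D)^k$, and the bounds for $k=q$ and $k=q+1$ give the H\"older constant.

Put $\lambda_0=1/(2K'\beta^\alpha)$ and $\Lambda=128\cdot2^\alpha/\lambda_0^2$. Choose $t$ with $t^2\cN(t)=\Lambda\mu\eps$. By Lemma \ref{lem:greedy},
\[
\cN(t)\ge c\,\cC(\mu,\Lambda\eps)\ge c\,\cC(\mu,\eps)/\Lambda .
\]
Since $\Lambda=O(\beta^{2\alpha})$, it suffices to show that $c\,\cN(t)$ queries are necessary.

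Take the cores of Lemma \ref{lem:cores}, with bumps $\phi_i$ for $(E_i,D_i)$. Their closed supports are disjoint by property (1). If $\sum_ie_i<40$, then $\cN(t)=O(1)$ by property (3). In that case the losses $\frac\mu2x^2\pm2\sqrt{\mu\eps}\,x$ show that one query is necessary, which is enough. Assume from now on that $\sum_ie_i\ge40$.

\emph{Step 2: blocks.}
Each core with $e_i\ge20$ forms a block by itself. Group the other cores into blocks whose totals of $e_i$ lie in $[20,40)$, and discard a remainder of total less than $20$. For a block $\ell$ put $T_\ell=\lfloor\frac1{20}\sum_{i\in\ell}e_i\rfloor\ge1$. Then
\begin{equation}\label{eq:W}
W:=\sum_\ell T_\ell\ge\frac{\sum_ie_i-20}{40}\ge\frac{2^{-\alpha}}{320}\,\cN(t).
\end{equation}
This implies $(20\lambda_0t)^2W\ge128\mu\eps$. Choose $\lambda\in(0,\lambda_0]$ so that $\theta=20\lambda t$ satisfies
\begin{equation}\label{eq:theta}
\theta^2W=128\mu\eps .
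\end{equation}
The function $\lambda\sum_{i\in\ell}D_i^\alpha\phi_i$ has $P$-mean at least $\lambda t\sum_{i\in\ell}e_i\ge\theta T_\ell$. Multiply it by a number in $(0,1]$ to get a function $a_\ell\ge0$ whose $P$-mean is exactly $\theta T_\ell$.

\emph{Step 3: the losses.}
Give each block its own group of coordinates $x^{(\ell)}$. Draw independent functions $\chi_\ell$ from Lemma \ref{lem:block} with $T=T_\ell$. With $s_\ell=\theta T_\ell/\mu$, define
\[
f(x,z)=\frac\mu2\|x\|^2+\sum_\ell a_\ell(z)\,s_\ell\,\chi_\ell\big(x^{(\ell)}/s_\ell\big).
\]
Each loss is $\mu$-strongly convex.

Its gradient has the form $\mu x+\sum_i\phi_i(z)\zeta_i(x)$ with $\|\zeta_i(x)\|\le\lambda_0D_i^\alpha$. Each summand has Lipschitz or H\"older constant at most $1/2$ in $z$. For any pair $z,z'$, at most two supports contain one of the two points. Hence (M) or (H) holds.

For smoothness in $x$, note that at most one block is active at each $z$. If $T_\ell=1$, its term is linear. Otherwise the block is a single core $i$ with $e_i\ge20$, and property (2) gives $e_i^2\le4\kappa P(E_i)$. The gradient of its term then has Lipschitz constant at most
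\[
\lambda D_i^\alpha\,\frac{48T_\ell^2}{s_\ell}=\frac{48}{20}\,\frac{\mu T_\ell e_i}{P(E_i)}\le\frac{48}{400}\,\frac{\mu e_i^2}{P(E_i)}\le\frac L2 .
\]
Since $\mu\le L/2$, every loss has $L$-Lipschitz gradient.

The objective separates:
\begin{equation}\label{eq:sep}
F(x)=\sum_\ell\frac{\theta^2T_\ell^2}\mu\,\Psi_\ell\big(x^{(\ell)}/s_\ell\big).
\end{equation}
By Lemma \ref{lem:block}(1) and \eqref{eq:theta}, $F(0)-F(x^*)\le\theta^2W/(4\mu)=32\eps$.

\emph{Step 4: counting queries.}
Consider an algorithm with $N\le W/4$ queries. Let $N_\ell$ count those with $a_\ell(z)>0$, so that $\sum_\ell N_\ell\le N$.

Fix $\ell$ and condition on the other blocks. A query with $a_\ell(z)=0$ does not involve $\chi_\ell$, and any other query can be simulated by one query to $\chi_\ell$. Stop the simulation and output $0$ if a $T_\ell$th such query is requested. Lemma \ref{lem:block}(2) applies to the stopped algorithm. Hence the original output has error at least $1/(16T_\ell)$ for $\Psi_\ell$ with probability at least
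\[
\frac12-\Pr(N_\ell\ge T_\ell)\ge\frac12-\frac{\E N_\ell}{T_\ell}.
\]
By \eqref{eq:sep} and \eqref{eq:theta},
\[
\E\big[F(\hat x)-F(x^*)\big]\ge\frac{\theta^2}{16\mu}\sum_\ell\Big(\frac{T_\ell}2-\E N_\ell\Big)\ge\frac{\theta^2W}{64\mu}=2\eps .
\]
Some realization of the losses therefore forces expected error greater than $\eps$. More than $W/4$ queries are necessary, and \eqref{eq:W} completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
On every data set in model (M),
\[
\frac{c}{\log^2n}\,\cC(\mu,\eps)\le N_{\rm sc}\le C\,\cC(\mu,\eps)\log\frac\Delta\eps .
\]
The same holds for $N_{\rm cvx}$ with $\mu=\eps/R^2$ and $\Delta=LR^2$. In model (H), and in (M) with bounded doubling dimension, these bounds hold without the factor $\log^2n$. In those two cases, if the weights are uniform and $LR^2/\eps\ge n\log^2n$, then $N_{\rm cvx}=\Theta(\cC(\eps/R^2,\eps))$.
\end{corollary}

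\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower} with the bounds on $\beta$. For the last claim, $w_j\ge1/n$ gives $m\le\sqrt n\sum_j\sqrt{w_j}$. The hypothesis gives $\sqrt n\log(LR^2/\eps)=O(\sqrt{LR^2/\eps})$. So the second term of the convex upper bound absorbs the first.
\end{proof}

\section{Results on particular data sets}

In this section $V=1/(\mu\eps)$, and constants may depend on the fixed parameters of each example.

\subsection{Results on a long-tailed data set}

\begin{corollary}
In model (M), let all distances between distinct points equal $1$, and let $P(z_j)\propto j^{-a}$ with $1<a<2$. Suppose that $V\ge\sqrt\kappa$ and $n\ge4V^{1/(2a-1)}$. Then
\begin{equation}\label{eq:sharp}
c\,\Gamma\le N_{\rm sc}\le C\big(\Gamma+\sqrt\kappa\log(\Delta/\eps)\big),
\end{equation}
where $\Gamma=V^{\frac1{2a-1}}+\kappa^{\frac{2a-2}{3a-2}}V^{\frac{2-a}{3a-2}}$.
\end{corollary}

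\begin{proof}
The space is $2$-padded: use singletons if $D\le1$, and one part otherwise. For $k\le n/2$ put $S_k=k+\sqrt\kappa\,k^{1-a/2}$.

Making $z_1,\dots,z_k$ singletons and the remaining points one stratum gives $\cC=O(S_k+Vk^{2-2a})$. Conversely, take any stratification. If at least half of $z_{k+1},\dots,z_{2k}$ are centers, then $S\ge cS_k$. Otherwise $Q\ge ck^{1-a}$. So $\cC\ge c\min\{S_k,Vk^{2-2a}\}$. Both terms have order $\Gamma$ at
\[
k=\Big\lceil\min\big\{V^{1/(2a-1)},\ (V/\sqrt\kappa)^{2/(3a-2)}\big\}\Big\rceil .
\]
Theorem \ref{thm:lower} gives the lower bound. In the sum of Theorem \ref{thm:upper}, the terms with $2^{-i}V\ge\sqrt\kappa$ are bounded by a geometric series of sum $O(\Gamma)$. Each remaining term is $O(\sqrt\kappa)$, using one stratum.
\end{proof}

For example, take $a=3/2$ and $V=\kappa$. The complexity is $\kappa^{3/5}$, apart from the additive term in \eqref{eq:sharp}. The bound for unstratified sampling is $\kappa$. Querying every stratum in each of $\sqrt\kappa$ accelerated steps gives $\min_k(k\sqrt\kappa+V/k)\asymp\kappa^{3/4}$. The usual finite-sum cost $k+\sqrt{k\kappa}$ in place of $S$ gives $\kappa^{2/3}$.

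\subsection{Results on a data set of low intrinsic dimension}

\begin{corollary}\label{cor:dim}
In model (H), let $Z$ have diameter at most $1$. Suppose that $P(B(z,r))\asymp r^\gamma$ for all $z\in Z$ and $r_0\le r\le1$, where $\gamma>0$ need not be an integer. If $\sqrt\kappa\le V\le r_0^{-\gamma-2\alpha}$, then \eqref{eq:sharp} holds with
\[
\Gamma=V^{\frac\gamma{\gamma+2\alpha}}+\kappa^{\frac{2\alpha}{\gamma+4\alpha}}V^{\frac\gamma{\gamma+4\alpha}}.
\]
\end{corollary}

\begin{proof}
Fix $r\in[r_0,1]$. A maximal set with pairwise distances greater than $2r$ has $O(r^{-\gamma})$ points. Using them as centers gives $S\le m+\sqrt{\kappa m}=O(\psi(r^\gamma))$ and $Q\le(2r)^\alpha$.

Conversely, for any stratification put $w_j'=P(Z_j\cap B(c_j,r))=O(r^\gamma)$. If $\sum_jw_j'<1/2$, then $Q\ge r^\alpha/2$. Otherwise $S\ge\sum_jw_j'\psi(w_j')\ge c\,\psi(r^\gamma)$. Both $\psi(r^\gamma)$ and $Vr^{2\alpha}$ have order $\Gamma$ at
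\[
r=\max\big\{V^{-1/(\gamma+2\alpha)},\ (\sqrt\kappa/V)^{2/(\gamma+4\alpha)}\big\}\in[r_0,1].
\]
Conclude as in the previous proof.
\end{proof}

\subsection{Results on an expander}

\begin{corollary}
In model (M) there are arbitrarily large data sets, and values of the parameters, for which $N_{\rm sc}\le C\,\cC(\mu,\eps)/\log^2n$.
\end{corollary}

\begin{proof}
Let $Z$ be a $3$-regular expander with the path metric and uniform weights. Take $\kappa=2$, $\Delta=32\eps$ and $V=n^{1/4}$.

A ball of radius $\frac14\log_2n$ has at most $3n^{1/4}$ points. For large $n$, every stratification with $m\le\sqrt n$ therefore has $Q\ge c\log n$. Hence $\cC\ge\min\{\sqrt n,\ c^2V\log^2n\}$, which has order $V\log^2n$.

On the other hand, gradients at adjacent vertices differ by at most $1$. The spectral gap inequality, summed over coordinates, shows that the gradient at a uniformly random vertex has variance $O(1)$. Use this gradient as $g_1$, with a single stratum. Corollary \ref{cor:round} and the schedule of Theorem \ref{thm:upper} then give $N_{\rm sc}=O(V)$.
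\end{proof}

\section{Related work}

Zhao and Zhang \cite{ZZ} cluster the data and use Neyman's allocation within each minibatch. Their estimator has no memory and visits every stratum at every step. The device of one memory cell per stratum, which \eqref{eq:stat} uses, appears in ClusterSVRG \cite{AYS}, in SSAG \cite{SSAG}, and in the statistic of Chen \cite{Chen}. The last of these updates every cell by $G_j\leftarrow p_jG_j+q_jg_j$, with coefficients chosen for unbiasedness from the means and variances of the strata. Here unbiasedness comes from the correction term in \eqref{eq:stat}, as in SVRG \cite{SVRG}. N-SAGA \cite{Hofmann} shares stored gradients between neighbors and converges to a neighborhood of the solution. ClusterACDM \cite{AYS} uses clusters to accelerate linear models, at a cost that still includes a full pass over the data.

Jadbabaie, Makur and Shah \cite{JMS} introduced H\"older smoothness in the data as a resource for optimization. They impose it on each coordinate of the gradient, which implies our vector condition with a constant of order $\sqrt p$. Their bound, as accelerated by Trimbach, Nguyen and Uribe \cite{TNU}, is $\tilde O(\sqrt\kappa\,\eps^{-d/(2\alpha)})$ in terms of $\kappa$ and $\eps$. Corollary \ref{cor:dim} has smaller exponents in both parameters even when $\gamma=d$, and Corollary \ref{cor:main} needs no assumption on the positions of the data. Lee, Lu and Makur \cite{LLM} use piecewise interpolation and also treat growing $d$ and nonconvex losses, which we do not consider.

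The points $y_j^k$ use the negative momentum of Katyusha \cite{Katyusha}, and the one-step inequality \eqref{eq:one} follows that analysis and its simplification in MiG \cite{MiG}. Those methods have one period and one momentum for all components. Wang and Zhang \cite{WZ} study components of unequal smoothness with exact gradients, and obtain the quantity $m+\sum_j\sqrt{L_j/\mu}$, which is our $S$. Lan and Zhou \cite{LZ} and Kulunchakov and Mairal \cite{KM} accelerate finite sums with noisy gradients, with a term of the form $m+\sqrt{m\kappa}$. Theorem \ref{thm:round} attains $S$ and the stratified noise term together, in function value. In all these works the components are given, whereas \eqref{eq:C} optimizes over them.

Our lower bound uses orthogonal blocks as Woodworth and Srebro do \cite{WS}. Their instance has unrelated components of equal weight, while ours must respect a prescribed metric and prescribed weights. Disjoint bumps and polynomial control variates are classical in randomized integration \cite{Novak}. Creutzig et al.\ \cite{CDMR} relate the integration of Lipschitz functions to quantization, and Axiotis et al.\ \cite{Axiotis} estimate an average loss by sampling according to distances from cluster centers. These works concern a single average, for which the term $\sqrt\kappa\sum_j\sqrt{w_j}$ does not arise. The radii \eqref{eq:radius} and the greedy rule adapt the facility location algorithm of Mettu and Plaxton \cite{MP} to the concave cost $1+\sqrt{\kappa w}$.

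\end{document}
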